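# The Worst-Case Convergence Rate of Parallel Tempering for Sampling Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel tempering (PT) is a standard Markov chain Monte Carlo method for restricted Boltzmann machines (RBMs). Fischer and Igel bounded its spectral gap from below by a quantity that is exponentially small both in the number of neurons and in the absolute values of the parameters. We show that either dependency can be removed completely. For $m$ visible neurons, $n$ hidden neurons, and $N+1$ temperatures, the gap is at least $2^{-(m+n)}/(48(N+1)^3)$, whatever the parameters. It is also at least $1/(4(N+1)(1+e^{\omega/2}))$, where $\omega$ is the $\infty\to1$ norm of the weight matrix, whatever the sizes and biases. Up to constants, both follow from one Hardy-type bound, which determines the worst-case gap within absolute constant factors for every choice of temperatures. We also construct RBMs with small weights whose gap is at most $2^{-(1-\varepsilon)(m+n)}$ for all choices of temperatures. This proves the torpid mixing hypothesis of Fischer and Igel with the optimal exponent.

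*Keywords:* restricted Boltzmann machines, parallel tempering, spectral gap, Hardy inequality

## 1. Introduction

Restricted Boltzmann machines (RBMs) are Markov random fields with a visible and a hidden layer of stochastic neurons [1, 2]. Their log-likelihood gradient contains an expectation under the model distribution, which is estimated by running a Markov chain. The convergence rate of this chain therefore controls the bias of learning. A common choice is *parallel tempering* (PT, [3, 4, 5]), which runs Gibbs samplers at several temperatures and lets them exchange states.

Fischer and Igel [6], building on Madras and Zheng [7] and Woodard et al. [8], gave the first lower bound on the spectral gap of PT for RBMs. For $n$ neurons per layer and weights of order one, it can be as small as $e^{-\Omega(n^2)}$. They hypothesized that exponential slowness is unavoidable in general, and they observed that their bound favors uniformly spaced inverse temperatures. Later, Lee and Shen [9] sharpened the general bound of [8]. The work closest to ours is by Rudzis [10], who bounds the gap of PT through the partition function, losing at least a constant factor per temperature. Other analyses assume a multi-well potential [11] or idealized local moves [12]. For Gibbs sampling without tempering, rapid mixing is known for particular classes of RBMs [13, 14, 15].

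We prove a bound that exceeds the one in [6] for every RBM and every choice of temperatures, and we show that it is optimal in the worst case. Section 2 fixes the setting and section 3 states the results. Section 4 collects the tools, and sections 5 and 6 prove the lower and upper bounds. A discussion and conclusions close the paper.

## 2. Background

We recall the model, the spectral gap, and the PT chain, all as in [6], and then state the bound to be improved.

### 2.1. Restricted Boltzmann machines

Let $d=m+n$. A binary RBM is the distribution $\pi(x)\propto e^{-E(x)}$ on the states $x=(\boldsymbol v,\boldsymbol h)\in\Omega=\{0,1\}^m\times\{0,1\}^n$, where

$$E(\boldsymbol v,\boldsymbol h)=-\sum_{i,j}h_iw_{ij}v_j-\sum_jb_jv_j-\sum_ic_ih_i .$$

We write $\Delta_b=\sum_j|b_j|$, $\Delta_c=\sum_i|c_i|$, $\Delta=\sum_{i,j}|w_{ij}|+\Delta_b+\Delta_c$, and

$$\omega=\max_{\boldsymbol r\in[-1,1]^n,\ \boldsymbol s\in[-1,1]^m}\ \sum_{i,j}r_iw_{ij}s_j\ \le\ \sum_{i,j}|w_{ij}| .$$

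### 2.2. Mixing rates and the spectral gap

Let $P$ be a transition matrix that is reversible with respect to $\mu$, and let $\mathcal E_P(f)=\langle f,(I-P)f\rangle_\mu$ be its Dirichlet form. The spectral gap $\operatorname{Gap}(P)$ is the minimum of $\mathcal E_P(f)/\operatorname{Var}_\mu(f)$ over non-constant $f$. If $P$ has no negative eigenvalue, then [16]

$$\|P^k(\boldsymbol x,\cdot)-\mu\|_{\mathrm{TV}}\le\frac{(1-\operatorname{Gap}(P))^k}{2\sqrt{\mu(\boldsymbol x)}} . \tag{1}$$

### 2.3. Parallel tempering

A *ladder* is a sequence $0=\beta_0<\dots<\beta_N=1$ with $N\ge1$. Level $t$ carries the distribution $\pi_t\propto e^{-\beta_tE}$. The PT chain has states $\boldsymbol x=(x_0,\dots,x_N)\in\Omega^{N+1}$ and stationary distribution $\pi_{\mathrm{PT}}=\pi_0\otimes\dots\otimes\pi_N$. Let $\boldsymbol x^l$ denote $\boldsymbol x$ with $x_l$ and $x_{l+1}$ exchanged. We call this exchange *swap $l$*.

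The Gibbs sampler $T_t$ picks one of the two layers uniformly and resamples it from $\pi_t$ given the other. The update matrix $T$ holds with probability $\frac12$ and otherwise applies $T_t$ to $x_t$ for a uniform $t\in\{0,\dots,N\}$. The swap matrix $Q$ holds with probability $\frac12$. Otherwise it picks $l\in\{0,\dots,N-1\}$ uniformly and moves to $\boldsymbol x^l$ with probability $\min\{1,\pi_{\mathrm{PT}}(\boldsymbol x^l)/\pi_{\mathrm{PT}}(\boldsymbol x)\}$. The PT transition matrix is $P=QTQ$. All three matrices are reversible with respect to $\pi_{\mathrm{PT}}$ and have spectrum in $[0,1]$.

### 2.4. The bound of Fischer and Igel

Let $\delta=\max_t(\beta_{t+1}-\beta_t)$ and

$$f_j=\frac{\min_{\boldsymbol h}\pi(v_j=1|\boldsymbol h)}{\max_{\boldsymbol h}\pi(v_j=1|\boldsymbol h)},\qquad g_i=\frac{\min_{\boldsymbol v}\pi(h_i=1|\boldsymbol v)}{\max_{\boldsymbol v}\pi(h_i=1|\boldsymbol v)} .$$

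Theorem 1 of [6] states that $\operatorname{Gap}(P)$ is at least

$$\alpha_{\mathrm{FI}}=\frac{1}{2^8(N+1)^4}\min\Big\{e^{-\Delta_c}\min\{2^{-n-2},e^{-\delta\Delta}\}\prod_jf_j^2,\ \ e^{-\Delta_b}\min\{2^{-m-2},e^{-\delta\Delta}\}\prod_ig_i^2\Big\}. \tag{2}$$

## 3. Main Result

Our bound is expressed through the effective numbers of states

$$z_t=\frac1{\max_x\pi_t(x)}=\sum_{x\in\Omega}e^{-\beta_t(E(x)-\min E)},$$

which satisfy $2^d=z_0\ge z_1\ge\dots\ge z_N\ge1$, and through $\kappa_t=1+e^{\beta_t\omega/2}$.

**Theorem 1.** *For every RBM with $m$ visible and $n$ hidden neurons and every ladder,*

$$\operatorname{Gap}(P)\ \ge\ \max\left\{\frac{z_N}{48\,(N+1)^3\,2^{m+n}},\ \ \frac1{4(N+1)(1+e^{\omega/2})}\right\}. \tag{3}$$

*Moreover, there is an absolute constant $C$ such that, for every level $u\in\{0,\dots,N\}$,*

$$\operatorname{Gap}(P)\ \ge\ \frac1{C(N+1)\Lambda_u},\qquad\text{where}\quad\Lambda_u=\max_{u\le k\le N}\Big(\kappa_uz_u+\sum_{l=u}^{k-1}z_l\Big)\sum_{t=k}^N\frac1{z_t}. \tag{4}$$

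The proof is in section 5. Since $z_N\ge1$, the first term in (3) gives a bound that is free of all RBM parameters. The second term involves neither the layer sizes nor the biases. Up to constants, the two terms follow from (4) with $u=0$ and $u=N$.

The first term alone is always at least $21(N+1)\,\alpha_{\mathrm{FI}}$ (see Appendix A), and the gain can be much larger. For example, take $m=n$, zero biases, and weights $\pm1$, half of them negative. Then $\alpha_{\mathrm{FI}}\le4^ne^{-n^2}/(N+1)^4$, whereas (3) is at least $4^{-n}/(48(N+1)^3)$.

We have $\pi_t(x)\ge2^{-d}e^{-\Delta}$, and each derivative of $E$ with respect to a parameter is bounded by one in absolute value. Thus (1) yields the following improvement of corollaries 1 and 2 in [6].

**Corollary 1.** *Let $\alpha$ be any of the lower bounds in theorem 1. For every starting state $\boldsymbol x$,*

$$\|P^k(\boldsymbol x,\cdot)-\pi_{\mathrm{PT}}\|_{\mathrm{TV}}\le\tfrac12\exp\big(\tfrac12(N+1)(m+n+\Delta)-\alpha k\big).$$

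*If the model expectation in a log-likelihood derivative is estimated from the state at level $N$ after $k$ steps, the absolute bias is at most twice this quantity.*

For fixed $m$, $n$, and $N$, the number of steps needed therefore grows at most linearly in $\Delta$.

Next we show that (4) is optimal in the worst case, separately for each ladder. Fix $m$, $n$, and the ladder, and let $\operatorname{Gap}^*$ be the infimum of $\operatorname{Gap}(P)$ over all weights and biases. Define

$$\zeta_t(\theta)=1+2^{m+n}e^{-\beta_t\theta},\qquad\Lambda^*=\sup_{\theta\ge0}\ \max_{0\le k\le N}\ \Big(\sum_{l=0}^k\zeta_l(\theta)\Big)\sum_{t=k}^N\frac1{\zeta_t(\theta)} .$$

**Theorem 2.** *For all $m,n\ge2$ and every ladder,*

$$\frac1{6C(N+1)\Lambda^*}\ \le\ \operatorname{Gap}^*\ \le\ \frac{128}{N\Lambda^*}.$$

Appendix B evaluates $\Lambda^*$ and gives the next corollary, in which $\asymp$ denotes equality up to absolute constant factors.

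**Corollary 2.** *Let $m,n\ge2$.*

1. *Every ladder has $\operatorname{Gap}^*\le128\cdot2^{-(m+n)}N^{-2}$.*
2. *The uniform ladder $\beta_t=t/N$ has $\operatorname{Gap}^*\asymp2^{-(m+n)}N^{-2}\big(1+\frac N{m+n}\big)^{-1}$.*
3. *A geometric ladder, $\beta_t=\gamma^{t-N}$ for $t\ge1$, with $\gamma^N\ge(m+n)^2$ has $\operatorname{Gap}^*\asymp2^{-(m+n)}N^{-3}$.*

The slow RBMs behind theorem 2 depend on the ladder and have large weights. Our last theorem shows that neither feature is needed for the exponential rate. It also shows that the second term in (3) is sharp.

**Theorem 3.**

*(a) For every $\varepsilon>0$ there is a $K$ with the following property. Whenever $m,n\ge1$ and $m+n\ge K$, there is an RBM with $|w_{ij}|\le K(\frac1m+\frac1n)$ and $\Delta\le K(m+n)$ such that*

$$\operatorname{Gap}(P)\le2^{-(1-\varepsilon)(m+n)}\qquad\text{for every $N$ and every ladder.}$$

*(b) For given $m,n,N\ge1$ and $\omega\ge0$, the infimum of $\operatorname{Gap}(P)$ over RBMs and ladders is at most*

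$$\frac1{(N+1)(1+e^{\omega/2})}+\frac{16}{N^2\,2^{m+n}} .$$

## 4. Tools for Bounding the Spectral Gap of PT

This section introduces the quantities used in the proofs and states three general inequalities.

### 4.1. Definitions

Fix $f:\Omega^{N+1}\to\mathbb R$. Expectations refer to $\pi_{\mathrm{PT}}$. Let $G_t$ be the expected Dirichlet form of $T_t$, applied to $f$ as a function of $x_t$ alone, and let

$$S_l=\frac12\sum_{\boldsymbol x}\min\{\pi_{\mathrm{PT}}(\boldsymbol x),\pi_{\mathrm{PT}}(\boldsymbol x^l)\}\big(f(\boldsymbol x)-f(\boldsymbol x^l)\big)^2,\qquad\Sigma(r,s)=\sum_{l=r}^{s-1}\sqrt{S_l}.$$

Then $\mathcal E_T(f)=\frac1{2(N+1)}\sum_tG_t$ and $\mathcal E_Q(f)=\frac1{2N}\sum_lS_l$.

Put $f^{(t)}=\mathbb E[f\,|\,x_t,\dots,x_N]$ and $f^{(N+1)}=\mathbb Ef$. The usual martingale decomposition gives

$$\operatorname{Var}(f)=\sum_{t=0}^ND_t,\qquad D_t=\mathbb E\big[(f^{(t)}-f^{(t+1)})^2\big].$$

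We abbreviate $\phi_t=\sqrt{z_tD_t}$.

For a signed measure $\xi$ on $\Omega^{N+1}$, write $\xi(f)=\sum_{\boldsymbol x}\xi(\boldsymbol x)f(\boldsymbol x)$ and $\|\xi\|^2=\sum_{\boldsymbol x}\xi(\boldsymbol x)^2/\pi_{\mathrm{PT}}(\boldsymbol x)$. We call $\xi$ *centered at level $r$* if $\xi=\pi_0\otimes\dots\otimes\pi_{r-1}\otimes\eta$, where $\sum_{x_r}\eta(x_r,\dots,x_N)=0$ for all $x_{r+1},\dots,x_N$.

For a signed measure $\mu$ on $\Omega$, write $\|\mu\|_t^2=\sum_x\mu(x)^2/\pi_t(x)$. The quantity $z_t\pi_t(x)=e^{-\beta_t(E(x)-\min E)}$ is non-increasing in $t$. Hence, for $s\le t$,

$$\|\mu\|_s^2\le\frac{z_s}{z_t}\|\mu\|_t^2,\qquad\|\pi_t\|_s^2\le\frac{z_s}{z_t},\qquad\|\pi_t-\pi_s\|_s^2=\|\pi_t\|_s^2-1\le\frac{z_s}{z_t}-1 . \tag{5}$$

### 4.2. General results

We use the discrete form of Muckenhoupt's weighted Hardy inequality [17, 18].

**Theorem 4.** *For positive $p_u,\dots,p_N$ and $q_u,\dots,q_N$ and real $y_u,\dots,y_N$,*

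$$\sum_{t=u}^Np_t\Big(\sum_{l=u}^t\sqrt{q_l}\,y_l\Big)^2\le4\max_{u\le k\le N}\Big\{\Big(\sum_{l=u}^kq_l\Big)\sum_{t=k}^Np_t\Big\}\sum_{l=u}^Ny_l^2 .$$

The next estimate is a special case of the contraction theorem of Birkhoff and Hopf [19, 20].

**Theorem 5.** *Let $\mu,\mu'$ be positive probability vectors with $\max(\mu/\mu')\le K\min(\mu/\mu')$. Then $\|\mu-\mu'\|_{\mathrm{TV}}\le(\sqrt K-1)/(\sqrt K+1)$.*

*Proof.* We may assume $K>1$. The ratio $\mu/\mu'$ takes values in an interval $[a,Ka]$ and has mean one under $\mu'$. By convexity, the mean of $(\mu/\mu'-1)_+$ is at most $(1-a)(Ka-1)/(a(K-1))$. This is largest at $a=K^{-1/2}$, where it equals the stated bound. ∎

The last tool connects signed measures with $D_r$ and $S_l$.

**Lemma 1.**

*(a) If $\xi$ is centered at level $r$, then $|\xi(f)|\le\|\xi\|\sqrt{D_r}$. Equality holds for some non-zero $\xi$ of this kind.*

*(b) If $\xi'(\boldsymbol x)=\xi(\boldsymbol x^l)$ and $\|\xi\|^2,\|\xi'\|^2\le z$, then $|\xi(f)-\xi'(f)|\le2\sqrt{zS_l}$.*

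*Proof.* (a) We have $\xi(f)=\eta(f^{(r)})=\eta(f^{(r)}-f^{(r+1)})$, so the bound is the Cauchy–Schwarz inequality. If $D_r>0$, equality holds for $\eta=(f^{(r)}-f^{(r+1)})\,\pi_r\otimes\dots\otimes\pi_N$. If $D_r=0$, it holds for every $\eta$.

(b) We have $\xi(f)-\xi'(f)=\sum_{\boldsymbol x}\xi(\boldsymbol x)(f(\boldsymbol x)-f(\boldsymbol x^l))$. By Cauchy–Schwarz, its square is at most

$$2S_l\sum_{\boldsymbol x}\frac{\xi(\boldsymbol x)^2}{\min\{\pi_{\mathrm{PT}}(\boldsymbol x),\pi_{\mathrm{PT}}(\boldsymbol x^l)\}}\le2S_l\big(\|\xi\|^2+\|\xi'\|^2\big).\qquad∎$$

## 5. Proof of the main result

We bound each $D_t$ by using swaps to transport a signed measure from level $t$ to a level where Gibbs sampling is fast. The route is modeled on the canonical paths of [7, 8, 6], but we do not partition $\Omega$. Along the route many replicas are displaced by one level. By (5) their costs telescope, so the ratio of the $z_t$ is paid only once.

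Steps 1 and 2 reduce the problem to the forms $S_l$ and $G_t$. Step 3 carries out the transport, which suffices for (3). For (4), swap $l$ must be charged roughly $z_l$ instead of $z_0$. Step 4 achieves this by iterating the transport over dyadic scales without losing a constant factor per scale. Step 5 concludes with the Hardy inequality.

### 5.1. Step 1: Bounding $\mathcal E_P$ in terms of $S_l$ and $G_t$

We have $\mathcal E_P(f)=\langle f,(I-Q^2)f\rangle+\mathcal E_T(Qf)$. Because $0\le Q\le I$, the first term lies between $\mathcal E_Q(f)$ and $2\mathcal E_Q(f)$. Because also $0\le T\le I$,

$$\big|\sqrt{\mathcal E_T(Qf)}-\sqrt{\mathcal E_T(f)}\big|\le\|f-Qf\|_{L^2(\pi_{\mathrm{PT}})}\le\sqrt{\mathcal E_Q(f)} .$$

It follows that $\mathcal E_Q\le\mathcal E_P$, $\mathcal E_T\le2\mathcal E_P$, and $\mathcal E_P\le4\mathcal E_Q+2\mathcal E_T$. That is,

$$\sum_lS_l\le2N\,\mathcal E_P(f),\qquad\sum_tG_t\le4(N+1)\,\mathcal E_P(f), \tag{6}$$

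$$\mathcal E_P(f)\le\frac2N\sum_lS_l+\frac1{N+1}\sum_tG_t . \tag{7}$$

### 5.2. Step 2: Bounding $D_t$ in terms of $G_t$

Up to an additive constant, the function $\boldsymbol h\mapsto\ln\big(\pi_t(\boldsymbol h|\boldsymbol v)/\pi_t(\boldsymbol h|\boldsymbol v')\big)$ equals $\beta_t\sum_{i,j}h_iw_{ij}(v_j-v_j')$. Its oscillation (maximum minus minimum) is therefore at most $\beta_t\omega$. Theorem 5 gives

$$\|\pi_t(\cdot|\boldsymbol v)-\pi_t(\cdot|\boldsymbol v')\|_{\mathrm{TV}}\le\tau:=1-2/\kappa_t ,$$

and the same holds with the layers exchanged.

Let $g$ be a non-constant eigenfunction of $T_t$ with eigenvalue $\lambda>\frac12$. Let $g_v$ and $g_h$ be its conditional expectations under $\pi_t$ given $\boldsymbol v$ and given $\boldsymbol h$. Then $g_v+g_h=2\lambda g$. Conditioning this identity on each layer yields

$$(2\lambda-1)g_v=\mathbb E_{\pi_t}[g_h|\boldsymbol v],\qquad(2\lambda-1)g_h=\mathbb E_{\pi_t}[g_v|\boldsymbol h].$$

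Thus $(2\lambda-1)(\operatorname{osc}g_v+\operatorname{osc}g_h)\le\tau(\operatorname{osc}g_h+\operatorname{osc}g_v)$. The sum of the oscillations is positive, so $2\lambda-1\le\tau$. This shows $\operatorname{Gap}(T_t)\ge1/\kappa_t$.

By Jensen's inequality, $D_t$ is at most the expected variance of $f$ in the coordinate $x_t$. Therefore

$$D_t\le\kappa_tG_t . \tag{8}$$

### 5.3. Step 3: Bounding $\phi_s$ in terms of $\phi_r$ for $r<s$

A *probe of height $k$* is a real function $\nu(a,\boldsymbol y)$ of $a\in\Omega$ and $\boldsymbol y=(x_{k+1},\dots,x_N)$ such that

$$\sum_a\nu(a,\boldsymbol y)=0\ \text{ for all }\boldsymbol y,\qquad\sum_{a,\boldsymbol y}\frac{\nu(a,\boldsymbol y)^2}{\pi_k(a)\prod_{t>k}\pi_t(x_t)}\le z_k .$$

We describe signed measures by *words* with positions $0,\dots,k$. One position $l$ holds the letter $\nu$, and every other position $t$ holds a signed measure $\mu_t$ on $\Omega$. The word stands for

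$$\xi(\boldsymbol x)=\nu(x_l,x_{k+1},\dots,x_N)\prod_{t\le k,\ t\ne l}\mu_t(x_t).$$

For $j<k$, swap $j$ exchanges the letters at positions $j$ and $j+1$. By (5),

$$\|\xi\|^2\le z_l\prod_{t\le k,\ t\ne l}\|\mu_t\|_t^2 . \tag{9}$$

For $s\le l\le k$, define

$$\nu^{s,l}=[\,\pi_0,\dots,\pi_{s-1},\ \pi_{s+1},\dots,\pi_l,\ \nu,\ \pi_{l+1},\dots,\pi_k\,].$$

Here $\pi_s$ has been deleted and $\nu$ inserted at position $l$. By (5) and (9),

$$\|\nu^{s,l}\|^2\le z_l\prod_{t=s}^{l-1}\frac{z_t}{z_{t+1}}=z_s . \tag{10}$$

**Lemma 2.** *Let $r<s\le l\le k$ and let $\nu$ be a probe of height $k$. Let $\rho_l$ be the word $\nu^{s,l}$ with the letter at position $r$ replaced by $\pi_s-\pi_r$. Then*

$$\big|\nu^{s,s}(f)+\rho_l(f)-\nu^{r,r}(f)\big|\le4\sqrt{z_r}\,\Sigma(r,l).$$

*Proof.* We apply swaps in three stages.

*Stage 1.* The swaps $s,\dots,l-1$ carry $\nu^{s,s}$ through the words $\nu^{s,j}$ to $\nu^{s,l}$. By (10), their squared norms are at most $z_s\le z_r$.

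*Stage 2.* The sum $\nu^{s,l}+\rho_l$ is a word with the letters $\pi_s,\pi_{r+1},\dots,\pi_{s-1}$ at positions $r,\dots,s-1$. The swaps $r,\dots,s-2$ move $\pi_s$ to position $s-1$ and produce $\nu^{r,l}$. When $\pi_s$ is at position $j$, the letters $\pi_{r+1},\dots,\pi_j$ have each moved down by one. The squared norm is then at most $\frac{z_r}{z_j}\cdot\frac{z_j}{z_s}\cdot z_s=z_r$.

*Stage 3.* The swaps $l-1,\dots,r$ carry $\nu^{r,l}$ through the words $\nu^{r,j}$ to $\nu^{r,r}$. By (10), their squared norms are at most $z_r$.

Each swap $j\in\{r,\dots,l-1\}$ is used at most twice. By lemma 1(b), each use changes the integral of $f$ by at most $2\sqrt{z_rS_j}$. Adding up the three stages gives the claim. ∎

For $s\le k$, let $\psi(s,k)$ be the maximum of $|\nu^{s,s}(f)|$ over all probes of height $k$. Lemma 1(a) gives $\psi(s,s)=\phi_s$.

Let $s\le k'\le k$ and let $\nu$ have height $k$. By (5), the function $\nu(a,\boldsymbol y)\prod_{t=k'+1}^k\pi_t(x_t)$ is a probe of height $k'$, and it defines the same measure $\nu^{s,s}$. Hence

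$$\psi(s,k)\le\psi(s,k')\le\phi_s . \tag{11}$$

**Lemma 3.** *For $r<s\le k$,*

$$\psi(s,k)\le\psi(r,s)+\sqrt{\frac{1-z_s/z_r}{k-s+1}}\ \phi_r+4\sqrt{z_r}\,\Sigma(r,k). \tag{12}$$

*For $r<q<s$,*

$$\phi_s\le2\psi(r,q)+\sqrt{z_s/z_q}\ \phi_r+4\sqrt{z_r}\,\Sigma(r,s). \tag{13}$$

*Proof.* Each $\rho_l$ in lemma 2 is centered at level $r$ and satisfies $\|\rho_l\|^2\le(z_r/z_s-1)z_s=z_r-z_s$.

The measures $\rho_s,\dots,\rho_k$ are orthogonal in the inner product belonging to $\|\cdot\|$. Indeed, for $l<l'\le k$, the function $\rho_l/\pi_{\mathrm{PT}}$ does not depend on $x_{l'}$, while $\sum_{x_{l'}}\rho_{l'}(\boldsymbol x)=0$. Their average is therefore centered at level $r$ and has squared norm at most $(z_r-z_s)/(k-s+1)$.

Now average lemma 2 over $l=s,\dots,k$ and apply lemma 1(a) to the averaged measure. Since $|\nu^{r,r}(f)|\le\psi(r,s)$ by (11), this proves (12).

For (13), use lemma 2 with $k=l=s$. By (11), $|\nu^{r,r}(f)|\le\psi(r,q)$. Split the letter $\pi_s-\pi_r$ of $\rho_s$ as $(\pi_s-\pi_q)+(\pi_q-\pi_r)$.

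The word containing $\pi_s-\pi_q$ equals $\tilde\nu^{r,r}$, where

$$\tilde\nu(a,x_{q+1},\dots,x_N)=(\pi_s-\pi_q)(a)\ \nu(x_s,\dots,x_N)\prod_{t=q+1}^{s-1}\pi_t(x_t).$$

This is a probe of height $q$, because it sums to zero in $a$ and $\|\pi_s-\pi_q\|_q^2\,z_s\le z_q$. It contributes at most $\psi(r,q)$.

The word containing $\pi_q-\pi_r$ is centered at level $r$ and has squared norm at most $z_rz_s/z_q$. By lemma 1(a), it contributes at most $\sqrt{z_s/z_q}\,\phi_r$. ∎

In particular, (11) and (12) with $k=s$ give

$$\phi_s\le2\phi_r+4\sqrt{z_r}\,\Sigma(r,s)\qquad(r\le s). \tag{14}$$

### 5.4. Step 4: Bounding $\phi_i$ over dyadic scales

Fix levels $u\le i$. Let $t_j=u+2^j-1$, and let $J$ be the largest index with $t_J\le i$. Define

$$F_j=\phi_{t_j}\quad(0\le j\le J),\qquad Y_j=\psi(t_j,t_{j+1})\quad(0\le j<J),\qquad a_j=z_{t_j}/z_{t_{j-1}}\quad(1\le j\le J),$$

$$R_j=4\sqrt{z_{t_j}}\,\Sigma\big(t_j,\min\{t_{j+2},i\}\big),\qquad R=\phi_u+\sum_{j=0}^JR_j .$$

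We show that $\phi_i$ is at most an absolute constant times $R$. Apply (12) with $(r,s,k)=(t_{j-1},t_j,t_j)$ and with $(t_{j-1},t_j,t_{j+1})$, and apply (13) with $(r,q,s)=(t_{j-2},t_{j-1},t_j)$. This gives

$$F_j\le Y_{j-1}+\sqrt{1-a_j}\,F_{j-1}+R_{j-1}\qquad(1\le j\le J), \tag{15}$$

$$Y_j\le Y_{j-1}+2^{-j/2}F_{j-1}+R_{j-1}\qquad(1\le j<J), \tag{16}$$

$$F_j\le2Y_{j-2}+\sqrt{a_j}\,F_{j-2}+R_{j-2}\qquad(2\le j\le J). \tag{17}$$

*Bounding $Y_j$.* For $j<J$, let $\bar Y_j=\max\{R,Y_0,\dots,Y_j\}$. By (11), $Y_0\le F_0=\phi_u$. Iterating (15) gives $F_j\le R+\sum_{p<j}Y_p\le(j+1)\bar Y_j$. Iterating (16) then gives

$$\bar Y_j\le R+\sum_{p=1}^jp\,2^{-p/2}\,\bar Y_{p-1}.$$

By induction, $\bar Y_j\le R\prod_{p=1}^j(1+p2^{-p/2})\le C_1R$, where $C_1=\prod_{p\ge1}(1+p2^{-p/2})<\infty$.

*Bounding $F_j$.* Let $\bar F=\max_jF_j$. We have $F_0\le R$ and, if $J\ge1$, also $F_1\le2R$ by (15). For $j\ge2$, use (15) if $a_j\ge\frac12$ and (17) otherwise. In both cases

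$$F_j\le(2C_1+1)R+\bar F/\sqrt2 .$$

Hence $\bar F\le4(2C_1+1)R$. By (14), $\phi_i\le2F_J+R_J\le C_2R$ with $C_2=16C_1+9$.

*Bounding $R$.* The term $\sqrt{S_l}$ occurs in $R_j$ only if $t_j\le l<t_{j+2}$, which holds for at most two values of $j$. In that case $l-u\le4(t_j-u)+2$, so $t_j\ge l^-:=u+\lfloor(l-u)/4\rfloor$ and $z_{t_j}\le z_{l^-}$. Using (8) for $\phi_u$, we obtain

$$\phi_i\le C_2\Big(\sqrt{\kappa_uz_uG_u}+8\sum_{l=u}^{i-1}\sqrt{z_{l^-}S_l}\Big)\qquad(u\le i\le N). \tag{18}$$

### 5.5. Step 5: Combining the estimates

*Proof of (3).* By (8) and (6), $\operatorname{Var}(f)\le\kappa_N\sum_tG_t\le4(N+1)\kappa_N\,\mathcal E_P(f)$. This is the second term.

For the first term, use (14) with $r=0$, the Cauchy–Schwarz inequality, $D_0\le2G_0$, and (6):

$$D_s\le\frac{z_0}{z_s}\Big(8D_0+32s\sum_lS_l\Big)\le64(N+1)(s+1)\frac{z_0}{z_N}\,\mathcal E_P(f).$$

Summing over $s$ gives the factor $32(N+1)^2(N+2)\le48(N+1)^3$, as required.

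*Proof of (4).* Apply theorem 4 to (18) with

$$p_t=1/z_t,\qquad q_u=\kappa_uz_u,\quad y_u=\sqrt{G_u},\qquad q_{l+1}=z_{l^-},\quad y_{l+1}=8\sqrt{S_l}.$$

The map $l\mapsto l^-$ is at most four-to-one and satisfies $u\le l^-\le l$. The maximum in theorem 4 is therefore at most $4\Lambda_u$, and

$$\sum_{t=u}^ND_t=\sum_{t=u}^N\frac{\phi_t^2}{z_t}\le16C_2^2\Lambda_u\Big(G_u+64\sum_lS_l\Big).$$

The choice $k=u$ in (4) shows $\Lambda_u\ge\kappa_u$, so (8) gives $D_t\le\Lambda_uG_t$ for $t<u$. With (6),

$$\operatorname{Var}(f)\le16C_2^2\Lambda_u\Big(\sum_tG_t+64\sum_lS_l\Big)\le2112\,C_2^2\,(N+1)\Lambda_u\,\mathcal E_P(f).$$

This proves theorem 1. ∎

## 6. Proof of the optimality results

### 6.1. Additive test functions

Let $f(\boldsymbol x)=\sum_t\varphi_t\,\sigma(x_t)$ with real coefficients $\varphi_t$ and $\sigma:\Omega\to\mathbb R$. Then

$$\big(f(\boldsymbol x)-f(\boldsymbol x^l)\big)^2\le2(\varphi_{l+1}-\varphi_l)^2\big(\sigma(x_l)^2+\sigma(x_{l+1})^2\big).$$

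The weight in $S_l$ is invariant under swap $l$ and is at most $\pi_{\mathrm{PT}}(\boldsymbol x)$. Hence $S_l\le2(\varphi_{l+1}-\varphi_l)^2\pi_l(\sigma^2)$, and (7) gives

$$\operatorname{Gap}(P)\sum_t\varphi_t^2\operatorname{Var}_{\pi_t}(\sigma)\le\frac4N\sum_l(\varphi_{l+1}-\varphi_l)^2\pi_l(\sigma^2)+\frac1{N+1}\sum_t\varphi_t^2\,\mathcal E_{T_t}(\sigma). \tag{19}$$

Each $T_t$ is an average of two orthogonal projections, so $\mathcal E_{T_t}(\sigma)\le\operatorname{Var}_{\pi_t}(\sigma)$.

### 6.2. Proof of theorem 2

*Lower bound.* By (4), it suffices to show $\Lambda_0\le6\Lambda^*$ for every RBM. Fix $k$. The function $\beta\mapsto\ln\sum_xe^{-\beta(E(x)-\min E)}$ is convex and non-increasing, and it equals $d\ln2$ at zero. Choose $\theta\ge0$ such that the line $d\ln2-\beta\theta$ meets it at $\beta_{\max\{k,1\}}$. By convexity,

$$z_l\le\zeta_l(\theta)\quad(l\le k),\qquad z_t\ge\max\{1,2^de^{-\beta_t\theta}\}\ge\tfrac12\zeta_t(\theta)\quad(t\ge k).$$

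Since $\kappa_0z_0+\sum_{l<k}z_l\le3\sum_{l\le k}z_l$, the claim follows.

*Upper bound.* We realize a "golf course" landscape, of the kind Machta [21] considered for PT, as an RBM. Fix $\theta\ge0$ and $k$, and write $\zeta_t=\zeta_t(\theta)$. Let $\boldsymbol e_1,\boldsymbol e_2$ be the first two unit vectors in either layer, and set

$$U=\sum_{a=1}^2\big(h_a\|\boldsymbol v-\boldsymbol e_a\|_1+v_a\|\boldsymbol h-\boldsymbol e_a\|_1\big),\qquad E=LU-\theta(h_1+h_2).$$

The Hamming distance to a fixed vector is affine, so $E$ is an RBM energy.

The function $U$ vanishes on the $2^{d-4}$ states with $h_1=h_2=v_1=v_2=0$ and on the two states $x^{(a)}=(\boldsymbol e_a,\boldsymbol e_a)$. Everywhere else $U\ge1$, because $U=0$ together with $h_a=1$ or $v_a=1$ forces $x=x^{(a)}$. In particular, every Gibbs move away from $x^{(a)}$ leads to a state with $U\ge1$.

Let $\sigma=\mathbf 1_{\{x^{(1)}\}}-\mathbf 1_{\{x^{(2)}\}}$, which has mean zero at every level, and let $L\to\infty$. For $t\ge1$,

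$$\mathcal E_{T_t}(\sigma)\to0,\qquad\pi_t(\sigma^2)\to\frac2{2+2^{d-4}e^{-\beta_t\theta}},$$

while $\pi_0(\sigma^2)=2^{1-d}$. In the limit, $1/\zeta_t\le\pi_t(\sigma^2)\le32/\zeta_t$ for all $t$.

Take $\varphi_t=\sum_{l\le\min\{t,k\}}\zeta_l$. Since $\zeta_{l+1}\le\zeta_l$, inequality (19) gives

$$\operatorname{Gap}^*\cdot\varphi_k^2\sum_{t\ge k}\frac1{\zeta_t}\le\frac{128}N\sum_{l<k}\frac{\zeta_{l+1}^2}{\zeta_l}+\frac{32\,\zeta_0}{N+1}\le\frac{128}N\varphi_k .$$

Optimizing over $\theta$ and $k$ completes the proof. ∎

### 6.3. Proof of theorem 3

*Part (a).* We use a mode that is unlikely at high temperatures and hard to leave at low ones. This is the mechanism behind the torpid mixing results in [22, 23].

Assume $\varepsilon<1$. Choose $\eta\in(0,\frac12)$ with $4\eta+\mathrm H(\eta/2)\le\varepsilon/2$, where $\mathrm H$ is the binary entropy in bits. Let $\bar h$ be the mean of the first $\lceil\eta n\rceil$ hidden neurons and $\bar v$ the mean of the first $\lceil\eta m\rceil$ visible neurons. Let $\chi(\boldsymbol v)$ and $\chi(\boldsymbol h)$ be the fractions of zeros in the two layers. For $\theta\in[0,2d]$, define

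$$E=Ld\,\big(\bar h\,\chi(\boldsymbol v)+\bar v\,\chi(\boldsymbol h)\big)-\theta\bar h,\qquad L=\frac8\eta\Big(1+\frac1\eta\Big).$$

This is an RBM with $|w_{ij}|\le\frac{2L}\eta(\frac1m+\frac1n)$ and $\Delta\le(4L+2)d$. Let

$$B=\{x:\chi(\boldsymbol v)\le\eta/2,\ \chi(\boldsymbol h)\le\eta/2\},\qquad B'=\{x\notin B:\max\{\bar h,\bar v\}\ge\tfrac12\}.$$

*The barrier.* The condition $\chi(\boldsymbol h)\le\eta/2$ implies $\bar h\ge\frac12$, and likewise for $\boldsymbol v$. A Gibbs move keeps one layer fixed, so it can leave $B$ only by entering $B'$.

Let $x\in B'$, say with $\bar h\ge\frac12$. Either $\chi(\boldsymbol v)>\eta/2$, or else $\bar v\ge\frac12$ and $\chi(\boldsymbol h)>\eta/2$. In both cases $\bar h\chi(\boldsymbol v)+\bar v\chi(\boldsymbol h)\ge\eta/4$. The case $\bar v\ge\frac12$ is symmetric. Thus

$$E\ge Ld\eta/4-2d=2d/\eta\qquad\text{on }B'. \tag{20}$$

*The mass of the mode.* We have $|B|\le2^{\mathrm H(\eta/2)d}$ and $E\ge-\theta$ everywhere. At least $2^{(1-\eta)d-2}$ states have $\bar h=\bar v=0$ and hence $E=0$. Since $e^{2\eta d}\le2^{3\eta d}$,

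$$\pi_t(B)\le q:=4\cdot2^{-(1-\varepsilon/2)d}\qquad\text{whenever }\beta_t\theta\le2\eta d. \tag{21}$$

For $\theta=0$ and large $d$, this gives $\pi(B)<\frac12$. For $\theta=2d$, the all-ones state lies in $B$ and has energy $-2d$. Every state outside $B$ then has energy at least $-d$, by (20) or because $\bar h<\frac12$. Hence $\pi(B^c)/\pi(B)\le2^de^{-d}<1$. By continuity we can fix $\theta$ with $\pi(B)=\frac12$. This choice does not involve the ladder.

*The gap.* Given any ladder, take $\sigma=\mathbf 1_B$, and let $\varphi_t=1$ if $\beta_t>\eta$ and $\varphi_t=0$ otherwise. The partition function is at least one, because the all-zeros state has energy zero. For $\beta_t>\eta$, inequality (20) therefore gives

$$\mathcal E_{T_t}(\sigma)\le\pi_t(B')\le2^de^{-2d}\le q .$$

Exactly one difference $\varphi_{l+1}-\varphi_l$ is non-zero, and (21) applies at that level $l$. Level $N$ contributes variance $\frac14$. By (19), $\operatorname{Gap}(P)\le20q$, which is at most $2^{-(1-\varepsilon)d}$ for large $d$.

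*Part (b).* Let $M(x)$ be the number of active neurons other than $v_1$ and $h_1$. Take

$$E=\tfrac\omega2(v_1+h_1)-\omega v_1h_1+LM,\qquad\sigma=(v_1+h_1-1)\mathbf 1_{\{M=0\}},$$

with $\varphi_0=0$ and $\varphi_t=1$ for $t\ge1$. Let $L\to\infty$ and $\beta_1\to1$.

In the limit, every $\pi_t$ with $t\ge1$ is supported on $\{M=0\}$, and given either layer, $v_1\ne h_1$ has probability $1/\kappa_N$. On this support $T_t\sigma=(1-1/\kappa_N)\sigma$. Moreover, $\sigma$ has mean zero and variance $1-1/\kappa_N\ge\frac12$. Since $\pi_0(\sigma^2)=2^{1-d}$, inequality (19) gives the claim. ∎

## 7. Discussion

In (2) the exponential penalties for size and for parameters multiply, whereas in (3) only the smaller one is paid. Neither exponent in (3) can be lowered. Theorem 3(a) shows that the base $2$ is optimal even if the ladder is tuned to the model. For $m=n$ this already happens with weights of order $1/n$, the same order at which Tosh's condition for rapid Gibbs sampling [13] stops applying. It also happens for $n=1$, so a parameter-free bound cannot depend on the smaller layer alone. Theorem 3(b) shows that the second term in (3) is optimal within a factor of eight once $2^{m+n}\ge32(1+e^{\omega/2})$.

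The general bounds in the literature lose more. Those of [8, 9] partition the state space. They contain the cube of the number of blocks, the squared overlap of adjacent levels, and a power of a bottleneck ratio. This power grows with the number of blocks in [8] and with $\log N$ in [9].

Rudzis [10] uses the same normalized partition function as we do, on general state spaces. His product bound ([10], (2.15) and (2.17)) is stated in continuous time, which corresponds to $N\operatorname{Gap}(P)$. It has one factor for each pair of adjacent levels. With $\varrho=z_t/z_{t+1}$, log-convexity of the partition function shows that this factor is at most $1/(\varrho(1+\varrho))$. The product is thus at most $\min\{2^{-N},(z_N/z_0)^2\}$. Theorem 1 is polynomial in $N$ and has the first power of $z_N/z_0$. In the worst case, this is the difference between $4^{-(m+n)}$ and $2^{-(m+n)}$.

Only step 2 uses the structure of an RBM. Therefore (4) holds for any energy function on a finite set and any reversible updates $T_t$, with $\kappa_u$ replaced by $\max_{t\le u}1/\operatorname{Gap}(T_t)$. Sharper results on Gibbs sampling at high temperatures can be inserted in this way.

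The quantity $\Lambda_0$ measures what the swaps achieve on their own. Suppose the Gibbs updates above level $0$ are switched off and $z_N\ge2$. Apply (19) with $\sigma$ the indicator of a ground state and $\varphi_t=\sum_{l\le\min\{t,k\}}z_l$. Its right-hand side is at most $4\varphi_k/N$, and the variance is at least $\frac12\varphi_k^2\sum_{t\ge k}1/z_t$. The gap is then at most $24/(N\Lambda_0)$, so (4) is sharp for each such model. This is an analogue of Liu's formula [24], by which the Metropolis sampler with uniform independent proposals has gap $z_N/z_0$.

Fischer and Igel regarded the dependency on $N$ as a drawback of their analysis. Corollary 2 shows that it is a property of the chain and gives its exact worst-case order. The corollary also supports their preference for uniform spacing. For $N\le m+n$, the uniform ladder has the best worst-case gap up to a constant, and the geometric ladders of corollary 2 are worse by a factor of order $N$. For an individual RBM, another ladder may still be better.

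Two limitations remain. The constant $C$ in (4) is large and we have not optimized it, so (3) is the bound to use numerically. Also, like [6], we treat the joint chain of all replicas under the reversible operator $QTQ$, and not the even–odd scheme common in practice.

## 8. Conclusion

We have determined the worst-case spectral gap of PT for binary RBMs, up to absolute constants, for every ladder and all layer sizes $m,n\ge2$. Its order always lies between $2^{-(m+n)}N^{-3}$ and $2^{-(m+n)}N^{-2}$, however large the parameters are. A second bound depends on the weights only, and its exponent is optimal as well. Finally, there are RBMs with small weights on which no choice of temperatures improves on the exponential cost of enumerating all states.

## Appendix A. Comparison with the bound of Fischer and Igel

Let $p=\pi(v_j=1|\boldsymbol h)$ for an arbitrary $\boldsymbol h$, and let $p_0=1/(1+e^{-b_j})$ be its value at $\boldsymbol h=\boldsymbol 0$. Then $f_jp_0\le p\le p_0/f_j$ and $e^{-|b_j|}\le2p_0\le e^{|b_j|}$. Hence

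$$2p\le\frac{e^{|b_j|}}{f_j},\qquad2(1-p)\le\frac1{2p}\le\frac{e^{|b_j|}}{f_j}.$$

The visible neurons are independent given $\boldsymbol h$, so $2^m\pi(\boldsymbol v|\boldsymbol h)\le e^{\Delta_b}/\prod_jf_j$. In the same way, $2^n\pi(\boldsymbol h)\le2^n\max_{\boldsymbol v}\pi(\boldsymbol h|\boldsymbol v)\le e^{\Delta_c}/\prod_ig_i$. Multiplying these bounds gives

$$2^{-d}z_N\ge X:=e^{-\Delta_b-\Delta_c}\prod_jf_j\prod_ig_i .$$

Since also $z_N\ge1$, we have $2^{-d}z_N\ge\sqrt{2^{-d}X}$.

The minimum in (2) is at most the geometric mean of the terms containing $2^{-n-2}$ and $2^{-m-2}$. Using $f_j,g_i\le1$, we obtain

$$\alpha_{\mathrm{FI}}\le\frac{\sqrt{2^{-d}X}}{2^{10}(N+1)^4}\le\frac1{21(N+1)}\cdot\frac{z_N}{48(N+1)^3\,2^d}.$$

## Appendix B. Evaluating $\Lambda^*$ for common ladders

By theorem 2, corollary 2 follows from the estimates below.

*Arbitrary ladders.* Taking $k=1$ and $\theta\to\infty$ gives $\Lambda^*\ge2^dN$, which proves part 1. Since $1\le\zeta_t\le2^{d+1}$, we also have $\Lambda^*\le2^{d+1}(N+1)^2$.

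*The uniform ladder.* The function $\beta\mapsto\ln(1+2^de^{-\beta\theta})$ is convex and non-increasing. For all $l$ and $t$, therefore,

$$\zeta_l/\zeta_t\le\zeta_l/\zeta_N\le(\zeta_0/\zeta_N)^{1-l/N}\le2^{d+1}\,2^{-dl/N}.$$

Summing the geometric series gives $\Lambda^*\le2^{d+1}(N+1)\big(1+\frac N{d\ln2}\big)$.

For the converse, take $\theta=2d\ln2$ and $k=\lceil N/2\rceil$. There are at least $\max\{1,N/(2d)\}$ levels $l\le N/(2d)$, and they have $\zeta_l\ge2^{d-1}$. There are at least $N/2$ levels $t\ge k$, and they have $\zeta_t\le2$. Hence $\Lambda^*\asymp2^dN(1+N/d)$, which proves part 2.

*Geometric ladders.* Take $k=\lfloor N/4\rfloor$ and $\theta=\gamma^{N-k}$. There are at least $N/4$ levels $l\le k$. They have $\beta_l\theta\le1$, so $\zeta_l\ge2^d/e$. There are at least $N/4$ levels $t\ge3N/4$. They have $\beta_t\theta\ge\gamma^{N/2}\ge d$, so $\zeta_t\le2$. Hence $\Lambda^*\ge2^dN^2/(32e)$. Together with the upper bound for arbitrary ladders, this proves part 3.
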